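# A Short Proof of the Drift and Diffusion of Moments in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Labatie's theorem on the moments of vanilla nets: at initialization, the logarithms of the second moments of signal and noise diffuse with a small negative drift. The proof covers fully-connected and convolutional networks, general input distributions and all depths. Its key step is to write the gain of a layer, averaged over the data, as the conditional expectation of the gain of one size-biased receptive field. We then obtain: (i) both upper bounds from one negative moment, controlled by the AM–GM inequality; (ii) both lower bounds by factoring out the norm of the weights. No compactness argument is needed, and all constants are explicit.

## 1. Introduction

The initialization of He et al. (2015) preserves the second moment of the activations in expectation. A typical network behaves differently, because layer gains multiply and a random gain of mean one has a negative expected logarithm.

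For a single input to a fully-connected network, this effect is well understood. The gain of a layer is a scaled chi-squared variable with a binomial number of degrees of freedom (Sussillo & Abbott, 2014; Allen-Zhu et al., 2018). Gaussian limits for the log-norm are known when depth and width grow together (Hanin & Nica, 2018), at fixed width (Gürbüzbalaban & Hu, 2021, who also indicate an extension to convolutions), and for leaky ReLU with general weights (Kogler et al., 2026).

Moments averaged over inputs and spatial positions raise three further difficulties: (i) the law of a gain depends on all previous layers, so estimates must be uniform over data distributions; (ii) a gain can vanish or be very small; (iii) averaging reduces fluctuations, so strict lower bounds need an argument. Theorem 1 of Labatie (2019) treats this setting. Its proof, the only one we know, takes extremal sequences of data distributions and parameters and extracts weak limits by Prokhorov's theorem. It then establishes uniform integrability of four families, bounds the variance of the gain on both sides, and transfers these bounds to the logarithm of the limit.

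As a first contribution, we replace these steps by one lemma on a Gaussian matrix, which serves for both signal and noise. As a second contribution, we obtain explicit constants. Our subject is this theorem, which underlies that paper's account of depth multiplicativity. We do not revisit its Theorems 2–4, which are approximate relations for the normalized sensitivity.

Three ingredients are taken from Labatie's proof: the sign symmetry of the weights, the independence of their norm and direction (used there to bound the variance of the gain from below), and the final martingale decomposition. The single-input law comes from the works above. Size-biasing (e.g. Lyons et al., 1995) and fractional moments (e.g. Toninelli, 2008) are classical tools.

## 2. Propagation

**Clean and Noisy Propagation.** We use the setting of Labatie (2019). The input $\mathbf x=\mathbf x^0$ is a random tensor with $N_0$ channels and positions $\alpha\in\{1,\dots,n\}^d$. The input noise $\mathrm d\mathbf x=\mathrm d\mathbf x^0$ is independent of $\mathbf x$ and has centered iid entries of finite positive variance. Layer $l$ has $N_l$ channels and a kernel $\omega^l$ of extent $K_l\le n$, with periodic boundary conditions. Biases are zero at initialization, so
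$$
\mathbf x^l=\phi(\omega^l*\mathbf x^{l-1}),\qquad
\mathrm d\mathbf x^l=\phi'(\omega^l*\mathbf x^{l-1})\odot(\omega^l*\mathrm d\mathbf x^{l-1}),
$$
where $\phi=\max(\cdot,0)$ and $\phi'(0)\equiv1/2$. The fan-in is $R_l\equiv K_l^dN_{l-1}$. Taking $n=1$ gives fully-connected networks.

**Scope.** We make three assumptions, all present in Labatie (2019):

(i) The input has finite nonzero second moment, and the widths are bounded.

(ii) The width is large enough that $2N_lR_l<2^{N_l}$ for all $l\ge1$. For constant width and $3\times3$ kernels, this means $N_l\ge12$. The original proof uses the stronger condition $2R_l\ll2^{N_l/2}$ (its Section D.3.4).

(iii) For the noise only, $\mathbf x_{\alpha,:}\ne0$ a.s. for every $\alpha$. This is assumed in its Section C.2 to justify differentiating the network, and it cannot simply be dropped [B.1].

## 3. Data Randomness

Let $\mathbf h^l$ stand for either $\mathbf x^l$ or $\mathrm d\mathbf x^l$. Write $\langle\cdot\rangle$ for the average over $\mathbf x$, $\mathrm d\mathbf x$ and a uniform position $\alpha$, at fixed weights. We define:

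– The *second moment* $M_l\equiv\frac1{N_l}\sum_c\langle(\mathbf h^l_{\alpha,c})^2\rangle$. In Labatie's notation, this is $\nu_2(\mathbf x^l)$ for the signal and $\mu_2(\mathrm d\mathbf x^l)$ for the noise, which is centered.

– The *gain* $\delta_l\equiv M_l/M_{l-1}$, when $M_{l-1}>0$.

– The *receptive fields* $a,b\in\mathbb R^{R_l}$, which list the entries of $\mathbf x^{l-1}$ and $\mathbf h^{l-1}$ respectively that layer $l$ reads at position $\alpha$. For the signal, $a=b$.

By periodicity, every entry of $\mathbf h^{l-1}$ is read equally often. Hence
$$
\langle|b|^2\rangle=R_lM_{l-1}.\tag{1}
$$

## 4. Model Parameters Randomness

The kernel $\omega^l$, reshaped as an $N_l\times R_l$ matrix, equals $\sqrt{2/R_l}\,G^l$, where all entries of $G^1,G^2,\dots$ are independent standard Gaussians. We write $\Theta^l\equiv(G^1,\dots,G^l)$.

The original proof defines its events with the help of auxiliary coin flips. We likewise use iid uniform variables $U_1,U_2,\dots$ independent of the weights. They are a convenience and can be eliminated [B.2]. The symbols $\mathbb P$ and $\mathbb E$ refer to the weights and these variables.

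## 5. Vanilla Nets

Let $N_{\min}\equiv\min_{l\ge1}N_l$ and $D_{\max}\equiv\max_{l\ge1}N_lR_l$, and set
$$
m_{\min}\equiv\frac1{2D_{\max}},\qquad m_{\max}\equiv\frac{37}{N_{\min}},\qquad
v_{\min}\equiv\frac2{D_{\max}},\qquad v_{\max}\equiv\frac{190}{N_{\min}}.
$$

**Theorem 1** (moments of vanilla nets; Labatie, 2019, with explicit constants)**.** [A.3] *For every $l\ge1$, there are events $A_l,A'_l$, each of probability exactly $\prod_{k=1}^l(1-2^{-N_k})$, and random variables $m_l,m'_l,s_l,s'_l$ such that*
$$
\begin{aligned}
\log\nu_2(\mathbf x^l)&=-l\,m_l+\sqrt l\,s_l+\log\nu_2(\mathbf x^0)&&\text{on }A_l,\\
\log\mu_2(\mathrm d\mathbf x^l)&=-l\,m'_l+\sqrt l\,s'_l+\log\mu_2(\mathrm d\mathbf x^0)&&\text{on }A'_l.
\end{aligned}
$$
*They satisfy*
$$
m_{\min}\le m_l\le m_{\max},\qquad \mathbb E[s_l\mid A_l]=0,\qquad v_{\min}\le\operatorname{Var}[s_l\mid A_l]\le v_{\max},
$$
*and the same holds for $m'_l,s'_l,A'_l$.*

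**Discussion.** The four constants are positive and at most $190/N_{\min}$. They are therefore small at large width, uniformly in the depth and the input distribution. The numbers $37$ and $190$ come from keeping the calculation short. A Taylor expansion improves them to $5/2+o(1)$ and $5+o(1)$ [B.3].

The proof rests on the choice of events. At each layer we draw one receptive field, the *probe*, with probability proportional to $|b|^2$, and we ask that it activate at least one channel. This has probability exactly $1-2^{-N_l}$. The probe's own gain $Z$ has the single-input law, and its conditional expectation given the weights is $\delta_l$. Thus $Z/\delta_l$ has mean at most one, so $\delta_l$ is rarely much smaller than a variable whose law we know.

## 6. Discussion and Summary

Each difficulty of Section 1 has a direct answer:

– Uniformity holds because the law of the probe's gain does not depend on the data.

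– Small gains are controlled by the moment of order $-1/5$, which yields the upper bounds on both drift and variance.

– Fluctuations survive averaging because the squared norm of the weights multiplies the gain of every receptive field at once. It contributes an independent summand to $\log\delta_l$, which yields both lower bounds.

The complete proof is Appendix A. Appendix B contains complements that the proof does not use.

## A. Details of Section 5

### A.1. Lemma on the Gain as an Average

For an $N\times R$ matrix $G$ with rows $g_c$ and unit vectors $u,v\in\mathbb R^R$, define
$$
Z(G,u,v)\equiv\frac2N\sum_{c=1}^N\mathbf 1_{\{g_c\cdot u>0\}}(g_c\cdot v)^2.
$$

**Lemma 1.** *Almost surely on $\{M_{l-1}>0\}$, there is a probability law $\pi_l$ on pairs of unit vectors, determined by $\Theta^{l-1}$, such that*
$$
\delta_l=\int Z(G^l,u,v)\,\mathrm d\pi_l(u,v).
$$

**Proof.** Let $g_c$ be the rows of $G^l$. We first check that, almost surely in the weights and the data,
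$$
a=0\implies b=0,\qquad\qquad \mathbf h^l_{\alpha,c}=\sqrt{2/R_l}\;\mathbf 1_{\{g_c\cdot a>0\}}\,(g_c\cdot b).\tag{2}
$$
For the signal this is immediate. For the noise, we show by induction that $\mathrm d\mathbf x^l_{\alpha,:}=0$ wherever $\mathbf x^l_{\alpha,:}=0$. At layer $0$ this holds by assumption (iii). Suppose it holds at layer $l-1$. If $a=0$, then $b=0$ and both outputs at $\alpha$ vanish. If $a\ne0$, then a.s. every $g_c\cdot a$ is nonzero, so the noise is set to zero in each channel where the signal is zero. This proves both the induction step and Eq. (2).

Now reweight the data distribution by $|b|^2/\langle|b|^2\rangle$, and let $\pi_l$ be the resulting law of $(a/|a|,b/|b|)$. Eq. (2) gives
$$
R_lM_l=\big\langle|b|^2\,Z(G^l,a/|a|,b/|b|)\big\rangle,
$$
where terms with $b=0$ count as zero. Divide by Eq. (1). $\square$

### A.2. Lemma on the Logarithm of the Gain

**Lemma 2.** *Let $G$ be an $N\times R$ standard Gaussian matrix with $2NR<2^N$, and let $(u,v)$ be a random pair of unit vectors independent of $G$. Set*
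$$
Z\equiv Z(G,u,v),\qquad\delta\equiv\mathbb E[Z\mid G],\qquad B\equiv\{\exists c:\ g_c\cdot u>0\}.
$$
*Then $\mathbb P[B]=1-2^{-N}$, $\delta>0$ a.s. on $B$, and*
$$
\frac1{2NR}\le\mathbb E_B[-\log\delta]\le\frac{37}N,\qquad\frac2{NR}\le\operatorname{Var}_B[\log\delta]\le\frac{190}N,
$$
*where the subscript denotes conditioning on $B$.*

**Proof.**

**Law of the Probe's Gain.** Fix $u,v$. The symmetry $g_c\mapsto-g_c$ a.s. flips $\mathbf 1_{\{g_c\cdot u>0\}}$ and preserves $(g_c\cdot v)^2$. So the indicator is a fair coin independent of the square. If $J$ counts the indicators equal to one and $S\equiv NZ/2$, then
$$
J\sim\operatorname{Binomial}(N,1/2),\qquad S\mid J\sim\chi^2_J,\qquad B=\{J\ge1\}.
$$
Hence $\mathbb P[B]=1-2^{-N}$ and $\mathbb E[\delta]=\mathbb E[Z]=1$. We have $Z>0$ a.s. on $B$, while $\mathbb E[Z\mathbf 1_{\{\delta=0\}}]=\mathbb E[\delta\mathbf 1_{\{\delta=0\}}]=0$. So $\delta>0$ a.s. on $B$.

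Let $\eta\equiv1/(2^N-1)$, so that $1/\mathbb P[B]=1+\eta$ and $\eta\le1/(2NR)\le1/N$. Since $\mathbb E[\delta]=1$ and $\mathbb E[(Z/\delta)\mathbf 1_{\{\delta>0\}}]=\mathbb P[\delta>0]\le1$,
$$
\mathbb E_B[\delta]\le1+\eta,\qquad\mathbb E_B[Z/\delta]\le1+\eta.\tag{3}
$$

**Upper Bounds.** On $B$, write
$$
\frac1\delta=\frac Z\delta\cdot\frac N{2(J+1)}\cdot T^3,\qquad T\equiv\Big(\frac{J+1}S\Big)^{1/3}.
$$
The AM–GM inequality for these five factors gives
$$
5\,\delta^{-1/5}\le\frac Z\delta+\frac N{2(J+1)}+3T.\tag{4}
$$
The first term is handled by Eq. (3). For the second, conditioning on $B$ removes the largest value of $1/(J+1)$, so
$$
\mathbb E_B\Big[\frac1{J+1}\Big]\le\mathbb E\Big[\frac1{J+1}\Big]=\int_0^1\Big(\frac{1+t}2\Big)^N\mathrm dt\le\frac2N.
$$
For the third, let $J\ge1$. The formula $\mathbb E[S^q\mid J]=2^q\,\Gamma(J/2+q)/\Gamma(J/2)$ and Jensen's inequality give $(J-\frac23)\,\mathbb E[S^{-1/3}\mid J]=\mathbb E[S^{2/3}\mid J]\le J^{2/3}$. Therefore
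$$
\mathbb E[T\mid J]\le\frac{(J+1)^{1/3}J^{2/3}}{J-2/3}\le\frac{J+1/3}{J-2/3}\le1+\frac6{J+1},
$$
and $\mathbb E_B[T]\le1+12/N$. Taking expectations in Eq. (4), and also in $5\delta^{1/5}\le\delta+4$, we get
$$
\mathbb E_B[\delta^{-1/5}]\le1+\frac{37}{5N},\qquad\mathbb E_B[\delta^{1/5}]\le1+\frac1{5N}.\tag{5}
$$
The inequalities $y\le e^y-1$ and $y^2\le e^y+e^{-y}-2$, taken at $y=-\frac15\log\delta$, read
$$
-\log\delta\le5(\delta^{-1/5}-1),\qquad(\log\delta)^2\le25(\delta^{-1/5}+\delta^{1/5}-2).
$$
Thus $\mathbb E_B[-\log\delta]\le37/N$ and $\operatorname{Var}_B[\log\delta]\le\mathbb E_B[(\log\delta)^2]\le190/N$.

**Lower Bounds.** Let $r\equiv\|G\|_F^2/(NR)$, a Gamma variable with mean $1$ and shape $t\equiv NR/2$. With $\psi\equiv\Gamma'/\Gamma$,
$$
\operatorname{Var}[\log r]=\psi'(t)\ge\frac1t,\qquad\mathbb E[-\log r]=\log t-\psi(t)=\int_t^\infty\Big(\psi'(z)-\frac1z\Big)\mathrm dz\ge\frac1{2t}.
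$$
Both inequalities follow from the trapezoid bound $\psi'(z)=\sum_{j\ge0}(z+j)^{-2}\ge\frac1z+\frac1{2z^2}$.

As $\delta$ is positively homogeneous of degree two in $G$, both $\delta/r$ and $B$ are determined by $(G/\|G\|_F,u)$, which is independent of $r$. Conditionally on $B$, the variable $r$ therefore keeps its law and is independent of $\delta/r$. In particular, $\mathbb E_B[\delta/r]=\mathbb E_B[\delta]\le1+\eta$. From $\log\delta=\log r+\log(\delta/r)$ and Jensen's inequality,
$$
\operatorname{Var}_B[\log\delta]\ge\frac2{NR},\qquad\mathbb E_B[-\log\delta]\ge\frac1{NR}-\log(1+\eta)\ge\frac1{2NR}.\qquad\square
$$

### A.3. Proof of Theorem 1

Let $\mathcal F_k$ be generated by $\Theta^k,U_1,\dots,U_k$, let $p_k\equiv1-2^{-N_k}$, and let $A_0$ be the sure event. Suppose $A_{k-1}\in\mathcal F_{k-1}$ has been defined, with $M_{k-1}>0$ on it. On $A_{k-1}$, use $U_k$ to draw $(u_k,v_k)$ from $\pi_k$, and set
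$$
B_k\equiv\{G^ku_k\text{ has a positive entry}\},\qquad A_k\equiv A_{k-1}\cap B_k\cap\{M_k>0\}.
$$
By Lemma 1, conditionally on $\mathcal F_{k-1}$ and on $A_{k-1}$, Lemma 2 applies with $\delta=\delta_k$ and $B=B_k$. The condition $M_k>0$ thus removes only a null set, and
$$
\mathbb P[A_k\mid\mathcal F_{k-1}]=p_k\mathbf 1_{A_{k-1}}.\tag{6}
$$
In particular, $\mathbb P[A_l]=p_1\cdots p_l$.

Fix $l$ and let $\mathbb Q\equiv\mathbb P[\,\cdot\mid A_l]$. Iterating Eq. (6) gives $\mathbb P[A_l\mid\mathcal F_k]=p_{k+1}\cdots p_l\mathbf 1_{A_k}$ for $k\le l$, so $\mathbb Q$ agrees with $\mathbb P[\,\cdot\mid A_k]$ on $\mathcal F_k$. Hence the $\mathbb Q$-law of $\delta_k$ given $\mathcal F_{k-1}$ is the law of $\delta$ given $B$ in Lemma 2. Define
$$
Y_k\equiv\mathbb E_{\mathbb Q}[-\log\delta_k\mid\mathcal F_{k-1}],\qquad\xi_k\equiv\log\delta_k+Y_k.
$$
By that lemma, $Y_k\in[m_{\min},m_{\max}]$, and the $\xi_k$ are $\mathbb Q$-martingale differences with variances in $[v_{\min},v_{\max}]$. Set
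$$
m_l\equiv\frac1l\sum_{k=1}^lY_k,\qquad s_l\equiv\frac1{\sqrt l}\sum_{k=1}^l\xi_k.
$$
On $A_l$ we have $\log(M_l/M_0)=\sum_k\log\delta_k=-l\,m_l+\sqrt l\,s_l$, with $m_l\in[m_{\min},m_{\max}]$. Martingale differences are centered and orthogonal, so $\mathbb E_{\mathbb Q}[s_l]=0$ and $\operatorname{Var}_{\mathbb Q}[s_l]\in[v_{\min},v_{\max}]$.

Taking $\mathbf h=\mathbf x$ gives $A_l,m_l,s_l$. Taking $\mathbf h=\mathrm d\mathbf x$ gives $A'_l,m'_l,s'_l$. $\square$

## B. Complements

### B.1. The Noise Statement Needs a Non-Degenerate Input

Let $n=1$, and let $\mathbf x$ be zero with probability $1/2$ and a fixed nonzero vector otherwise. At $\mathbf x=0$, the convention $\phi'(0)=1/2$ gives the noise a mean gain of $1/2$, so $\mathbb E[\delta_1]=3/4$. For any event $A'_1$ of probability $p_1$, the conclusion of Theorem 1 and Jensen's inequality would force $m_{\max}\ge\log(4p_1/3)$. This tends to $\log(4/3)$ as the width grows, so $m_{\max}$ could not be small.

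### B.2. The Events Can Be Chosen to Depend on the Weights Alone

In Lemma 2, let $B_w\equiv\{\exists c:\ g_c\cdot w>0\}$ for a fixed unit vector $w$. All these events have probability $1-2^{-N}$, so $\mathbb E_B[\delta^{-1/5}]$ is the average of $\mathbb E_{B_w}[\delta^{-1/5}]$ over the law of $u$. Some $w$ therefore satisfies the first bound in Eq. (5), which also forces $\delta>0$ a.s. on $B_w$. The rest of the proof uses only the probability and scale invariance of the event, so Lemma 2 holds with $B_w$.

The admissible pairs $(\Theta^{k-1},w)$ form a Borel set. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), a Borel subset of a product of Polish spaces admits a universally measurable selection on its projection. Using such a selection $w(\Theta^{k-1})$ in place of $u_k$ removes the variables $U_k$ from Section A.3.

### B.3. Sharper Upper Bounds at Large Width

In Lemma 2, $Z$ is an average of $N$ iid variables with mean $1$, variance $5$ and finite sixth moment. Conditional Jensen gives $\mathbb E[(\delta-1)^2]\le5/N$ and $\mathbb E[(\delta-1)^6]=O(N^{-3})$. For an absolute constant $C$ and all $z>0$,
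$$
\big|\log z-(z-1)+\tfrac12(z-1)^2\big|+\big|(\log z)^2-(z-1)^2\big|\le C|z-1|^3(1+z^{-1/10}).
$$
At $z=\delta$, the right side has $\mathbb E_B$-expectation $O(N^{-3/2})$ by Cauchy–Schwarz and Eq. (5). Also $|\mathbb E_B[\delta-1]|=(1+\eta)\,|\mathbb E[(\delta-1)\mathbf 1_{B^{\mathrm c}}]|=O(2^{-N/2})$. Hence, uniformly in $R$ and in the law of the probe,
$$
\mathbb E_B[-\log\delta]\le\frac5{2N}+O(N^{-3/2}),\qquad\operatorname{Var}_B[\log\delta]\le\frac5N+O(N^{-3/2}).
$$
A deterministic probe has $\delta=Z$ and attains both leading terms.
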